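# Logarithmic Regret for Dynamic Pricing and Inventory Control with Fixed Ordering Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer sets a price and may reorder in every period, pays a fixed cost per order, and backlogs unmet demand. The parameters of the demand curve and the distribution of the demand noise are unknown. Chen, Simchi-Levi, Wang, and Zhou (2022) proved $\widetilde O(\sqrt T)$ regret against the optimal $(s,S,\boldsymbol p)$ policy. The lower bound that matches their rate has no fixed cost, and we show that a fixed cost changes the answer. We give one algorithm that retains $\widetilde O(\sqrt T)$ regret on every instance and, under strongly concave revenue and for almost all cost parameters, has $O(\log T)$ regret whenever the optimal policy's own prices identify the demand curve. For two-parameter demand, this happens as soon as the fixed cost is too large for ordering in every period to be optimal. For polynomial demand of any degree, it happens when the holding cost is small. Lower bounds show that $\log T$ cannot be improved and that $\sqrt T$ is necessary below the fixed-cost threshold. The main step is a proof that the plug-in policy loses only the square of the estimation error, although the dynamic program is not concave and its optimal prices can jump.

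**Keywords:** dynamic pricing • inventory control • fixed ordering cost • logarithmic regret • certainty equivalence

## 1. Introduction

When each order carries a fixed cost, a retailer buys in batches and adjusts the price as the batch is sold. An $(s,S,\boldsymbol p)$ policy does this by restocking to $S$ once inventory has fallen to $s$ and charging $\boldsymbol p(y)$ at inventory level $y$.

Chen, Simchi-Levi, Wang, and Zhou (2022), henceforth CSWZ, showed how to learn the best such policy with regret $\widetilde O(\sqrt T)$. They established tightness by setting all costs to zero, which leaves a pure pricing problem. That problem is hard because the optimal policy charges a single price, and one price does not reveal the slope of demand. A retailer who orders in batches charges several prices even when demand is known. This paper shows that the resulting variation reduces the regret to $O(\log T)$.

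### 1.1. Main Results and Contributions

**1.1.1. A Logarithmic Convergence Rate.** Our algorithm needs neither the horizon nor ranges for $s$ and $S$. It has the worst-case rate of CSWZ, without their assumption of a noise density (Theorem 1(a)). Under strongly concave revenue and a bounded noise density, its regret is $O(\log T)$ for almost every pair of fixed and holding costs at which the optimal prices identify the demand curve (Theorem 1(b)). The noise distribution remains unknown and nonparametric.

**1.1.2. A Threshold in the Fixed Cost.** Let $k_c$ be the largest fixed cost at which ordering in every period is optimal. For two-parameter curves, such as linear, exponential, and logit demand, Proposition 1 and Theorems 1 and 2 give the following rates outside null sets of parameters.

| Fixed cost | CSWZ | Our upper bound | Our lower bound |
|---|---|---|---|
| $k<k_c$ | $\widetilde O(\sqrt T)$ | $O(\sqrt T\log T)$ | not $o(\sqrt T)$ |
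| $k>k_c$ | $\widetilde O(\sqrt T)$ | $O(\log T)$ | not $o(\log T)$ |

The lower bounds assume a smooth noise density. The constant in $O(\log T)$ depends on the instance, and we do not claim that it is uniform. The threshold can be small: the two-parameter experiment of CSWZ has $k=10$ and $k_c\le0.62$.

**1.1.3. Second-Order Stability of the Dynamic Program.** The stability results of CSWZ turn an estimation error $\epsilon$ into a loss of order $\epsilon$ per period, which cannot yield regret below $\sqrt T$. We prove a loss of order $\epsilon^2$ (Lemma 7). At a single inventory level the plug-in price may be far from optimal. However, the optimal expected leftover stock is monotone in the inventory level, and this forces the average pricing error to be $O(\epsilon)$. The curvature needed at the order-up-to level is proved for almost all costs rather than assumed (Lemma 6).

### 1.2. Literature Review

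**1.2.1. Pricing and Inventory Control with Known Demand.** Thomas (1974) introduced $(s,S,\boldsymbol p)$ policies, and Chen and Simchi-Levi (2004a, b) proved their optimality. Our planning equations are an optimal stopping form of the latter's recursion, in the spirit of Zheng (1991). Monotonicity of the leftover stock is due to Chen and Simchi-Levi (2004a). Lemma 5(ii) is a quantitative version of it.

**1.2.2. Pricing and Inventory Control with Demand Learning.** CSWZ is the closest work, and we know of no rate below $\sqrt T$ for its model. We take from it the combination of optimism, Wasserstein error bounds, and infrequent replanning. Yuan et al. (2021) learn $(s,S)$ policies without pricing. Chen et al. (2019, 2024) and Han et al. (2026) learn prices and stock levels without a fixed cost. For pure pricing, Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) trace $\sqrt T$ regret to an uninformative price. Our lower bounds use their perturbation.

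**1.2.3. Learning Without Deliberate Exploration.** The observation that inventory makes optimal prices informative is due to den Boer and Zwart (2015). They obtain $O(\log^2T)$ regret for repeated selling seasons with a fully parametric model and no replenishment decision. In contextual bandits, Bastani et al. (2021) use an eigenvalue test to decide whether to act greedily, and Hao et al. (2020) exploit optimal actions that span the parameter space. We use both ideas. Fast rates for plug-in policies are known in linear-quadratic control (Mania et al. 2019) and, under structural conditions on the action-value function, in stochastic control (Wang et al. 2026). Obtaining generic quadratic growth from Alexandrov's theorem is a device from convex optimization; see Bolte et al. (2011).

## 2. Problem Formulation

In period $t$, the retailer sees the inventory level $x_t$, with $x_1=0$. Using past observations, it chooses a level $y_t\ge x_t$ and a price $p_t\in[0,1]$. It then observes the demand $d_t=D_0(p_t)+\beta_t$, and $x_{t+1}=y_t-d_t$. The noises $\beta_t$ are i.i.d. with mean zero, law $\mu_0$, and distribution function $F$. The period's profit is
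$$p_td_t-k\mathbf 1\{y_t>x_t\}-c(y_t-x_t)-h(x_{t+1}).$$
The costs $k>0$, $c\ge0$, and $h$ are known, whereas $D_0$ and $\mu_0$ are not.

We settle the final inventory at unit value $c$. The expected total profit is then $\mathbb E\sum_{t\le T}r_t$, where
$$r_t=H_0(y_t,p_t)-k\mathbf 1\{y_t>x_t\},\qquad H_0(y,p)=(p-c)D_0(p)-G(y-D_0(p)),$$
and $G(z)=\mathbb Eh(z-\beta)$. Let $g^*$ be the best long-run average profit over all policies that know the demand model. The regret is
$$\mathrm{Reg}_T=Tg^*-\mathbb E\sum_{t\le T}r_t.$$
No policy earns more than $Tg^*+k$, by (8) below. For a policy with bounded inventory, the regret defined by CSWZ is therefore at most $\mathrm{Reg}_T+O(1)$.

### 2.1. Assumptions and Discussion

The following assumptions hold throughout.

**(A1)** For known $0<\underline d<\bar d$ and all $p$, $D_0(p)+\beta\in[\underline d,\bar d]$ almost surely.

**(A2)** The function $h$ is convex and $L'$-Lipschitz, and $h(x)\to\infty$ as $|x|\to\infty$.

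**(A3)** $D_0=D_{\theta_0}$, where $D_\theta(p)=\upsilon(\eta(p)^\top\theta)$ and $\theta_0$ lies in a known compact convex set $\Theta\subset\mathbb R^{\mathfrak d}$. The known feature map $\eta$ is continuous, with $\|\eta\|\le L$ and $L\ge1$. The known link $\upsilon$ is continuously differentiable, with $0<\underline\upsilon\le\upsilon'\le\bar\upsilon$ on the range of $\eta(p)^\top\theta$.

Assumption A3 covers the linear and generalized linear models of CSWZ. The logarithmic bound uses three more assumptions.

**(B1)** The maps $\eta$ and $\upsilon$ are $C^2$, and $D_0'<0$. On $J=[D_0(1),D_0(0)]$, the net revenue $R(q)=q(D_0^{-1}(q)-c)$ satisfies $R''\le-\kappa<0$ and has an interior maximizer $q^\circ=D_0(p^\circ)$.

**(B2)** The law $\mu_0$ has a density bounded by $A$.

**(B3)** $h(x)=h_0(x)+\lambda x^+$ with $\lambda>0$. Here $h_0\ge0$ is convex and Lipschitz, $h_0(0)=0$, and $h_0>0$ on $(-\infty,0)$.

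Assumption B1 strengthens the usual concavity of revenue. It holds for every decreasing linear curve with an interior best price. Assumption B2 is also made by CSWZ. The main case of B3 is that of *linear costs*, $h(x)=\lambda x^++bx^-$ with $b>0$.

Fix $D_0,\mu_0,c,h_0$ and regard $g^*$ as a function of $(k,\lambda)$. Call the pair $(k,\lambda)$ **regular** if $G$ has a unique minimizer and there are $\nu\in\mathbb R^2$ and $C<\infty$ with
$$g^*((k,\lambda)+u)\le g^*(k,\lambda)+\nu^\top u+C\|u\|^2\quad\text{for all small }u. \tag{1}$$

**Lemma 1.** *Under B2 and B3, Lebesgue-almost every $(k,\lambda)\in(0,\infty)^2$ is regular.*

All lemmas and Proposition 1 are proved in the appendix.

### 2.2. The Optimal Policy and Its Prices

Under B1–B3, the procedure of Section 3.2, applied to the true model, returns an optimal policy of the form $(s^*,S^*,\boldsymbol p^*)$; see Lemma 5(i). Let $p_1^*,\dots,p_\tau^*$ be the prices it charges from one order to the next, and put
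$$\Sigma^*=\mathbb E\sum_{t\le\tau}\eta(p_t^*)\eta(p_t^*)^\top .$$
The condition $\Sigma^*\succ0$ says that the optimal prices identify $\theta_0$.

Let $\bar H=\max H_0=R(q^\circ)-\min G$. The best policy that orders in every period earns $\bar H-k$. Define
$$k_c=\sup\{k>0:g^*=\bar H-k\},\qquad\sup\emptyset=0.$$
At most one order is placed per period, so $g^*+k$ is nondecreasing in $k$. Hence $g^*=\bar H-k$ for $k<k_c$, and $g^*>\bar H-k$ for $k>k_c$.

## 3. The Proposed Algorithm

The algorithm works in stages of doubling length. It acts greedily in a stage if past prices have been varied enough, and optimistically otherwise.

### 3.1. Estimates of $D_0$ and $\mu_0$

Write $\eta_t=\eta(p_t)$, $\Lambda_n=I+\sum_{t\le n}\eta_t\eta_t^\top$, and $\ell_n=\log(2nL^2)$. Following Filippi et al. (2010), let
$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\Big\|\sum_{t\le n}(D_\theta(p_t)-d_t)\eta_t\Big\|_{\Lambda_n^{-1}}.$$
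Let $\hat\mu_n$ be the empirical law of the residuals $d_t-D_{\hat\theta_n}(p_t)$, $t\le n$. The estimated demand law $\hat P_{n,p}$ is the law of $D_{\hat\theta_n}(p)+\beta$ with $\beta\sim\hat\mu_n$, clipped to $[\underline d/2,2\bar d]$. The true demand law is denoted by $P_{0,p}$. The confidence width is
$$w_n(p)=\min\Big\{2\bar d,\ \gamma_n\|\eta(p)\|_{\Lambda_n^{-1}}+\gamma_n\sqrt{\mathfrak d/n}+\bar d\sqrt{2\ell_n/n}\Big\}, \tag{2}$$
where $\gamma_n=1+\bar\upsilon\big(\operatorname{diam}\Theta+3\underline\upsilon^{-1}\bar d\sqrt{\mathfrak d\ell_n}\big)$.

### 3.2. Dynamic Optimization

Let $\mathcal W_1$ denote the 1-Wasserstein distance. A *system* $(P,B)$ consists of demand laws $P_p$ on $[\underline d/2,2\bar d]$ that are $\mathcal W_1$-continuous in $p$, and a continuous bonus $B(p)$. Its one-period reward is
$$H(y,p)=\mathbb E_{\xi\sim P_p}[(p-c)\xi-h(y-\xi)]+B(p).$$
To solve the system is to find a number $g$ and functions satisfying
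$$Q(y,p)=H(y,p)-g+\mathbb E_{P_p}\phi(y-\xi),\quad U(y)=\max_pQ(y,p),\quad\phi=U^+,\quad\max_yU(y)=k. \tag{3}$$
Let $S$ be the largest maximizer of $U$, and let $\boldsymbol p(y)$ be the smallest maximizer of $Q(y,\cdot)$. In state $x$, the system's *rule* orders up to $S$ if $x<S$ and $U(x)\le0$, and otherwise does not order. It then charges $\boldsymbol p(y)$ at the resulting level $y$.

The following quantities are known and do not depend on the system:
$$\mathcal X=[\underline x,\bar x]=\{x:h(x)\le h(0)+2k+4L'\bar d+1\},$$
$$N=1+\lceil2(\bar x-\underline x)/\underline d\rceil,\qquad K=1+c+(N+1)L'.$$

**Lemma 2.** *Every system has a solution of (3) with the following properties.*

*(i) $0\le\phi\le k$, $U\le-1$ outside $\mathcal X$, and $\phi$ is $NL'$-Lipschitz.*

*(ii) For all $y\ge x$ and all $p$,*
$$\Gamma(x,y,p):=\phi(x)+k\mathbf 1\{y>x\}-Q(y,p)\ge0. \tag{4}$$
*Equality holds for the rule's decision at every $x\le S$. Under the laws $P$, the rule's long-run average of $H-k\mathbf 1\{y>x\}$ is $g$.*

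*(iii) If hats refer to a second system, then*
$$\big|H(y,p)-B(p)+\mathbb E_{P_p}\hat\phi(y-\xi)-\big(\hat Q(y,p)+\hat g-\hat B(p)\big)\big|\le K\mathcal W_1(P_p,\hat P_p), \tag{5}$$
$$g-\hat g\le\max_p\{K\mathcal W_1(P_p,\hat P_p)+B(p)-\hat B(p)\}. \tag{6}$$

We always use the solution constructed in the proof. Like CSWZ, we analyze exact planning.

### 3.3. The Algorithm

**Algorithm 1.** In period 1, do not order and charge any price. For $j=0,1,\dots$, put $n=2^j$ and run *stage* $j$, which consists of periods $n+1,\dots,2n$, as follows.

1. **Greedy stage.** If $\Lambda_n\succeq\frac{L^2n}{j+1}I$, follow the rule of $(\hat P_n,0)$ throughout the stage. The stage counts as one epoch.
2. **Optimistic stage.** Otherwise, divide the stage into epochs. An epoch that begins after period $m$ follows the rule of $(\hat P_m,Kw_m)$. It ends after the first period $t$ with $\det\Lambda_t>2\det\Lambda_m$, or when the stage ends.

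### 3.4. Regret Convergence

**Theorem 1.** *Algorithm 1 has the following guarantees for all $T\ge2$.*

*(a) Under A1–A3,*
$$\mathrm{Reg}_T\le C_0\gamma_T\sqrt{\mathfrak dT\ell_T},$$
*where $C_0$ depends only on $k,c,h,\underline d,\bar d$.*

*(b) Suppose also that B1–B3 hold, that $(k,\lambda)$ is regular, and that $\Sigma^*\succ0$. Then*
$$\mathrm{Reg}_T\le C_1\log T,$$
*where $C_1$ depends on the instance but not on $T$.*

The next result verifies $\Sigma^*\succ0$ from the primitives.

**Proposition 1.** *Assume B1–B3.*

*(a) If $\eta(p)=(1,p)$, then $\Sigma^*\succ0$ at every regular pair with $k>k_c$.*

*(b) Let $\eta(p)=(1,p,\dots,p^{\mathfrak d-1})$ and let costs be linear. For all $0<k_1<k_2$, there is $\lambda_0>0$ such that $\Sigma^*\succ0$ at every regular pair in $[k_1,k_2]\times(0,\lambda_0)$.*

*(c) If $G$ has a unique minimizer, then $k_c>0$. For linear costs, $k_c\le\lambda q^\circ+(\lambda+b)\mathbb E\beta^+$.*

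The experiment of CSWZ mentioned above has $q^\circ=7.125$, $\lambda=0.05$, $b=1$, and $\mathbb E\beta^+=1/4$, which gives $k_c\le0.62$.

**Remark 1.** Part (a) has the same order in $\gamma_T$, $\mathfrak d$, and $T$ as Theorem 1 of CSWZ. They allow a cost $h\ge0$ that does not grow at infinity, but assume a known range $[\underline s,\bar S]$ for the benchmark. In that setting, run Algorithm 1 with $h+\operatorname{dist}(\cdot,[\underline s-\bar d,\bar S])$ in place of $h$. This cost satisfies A2, leaves their benchmark's profit unchanged, and can only understate ours. So part (a) applies there as well.

## 4. Regret Analysis

From now on, $g,Q,U,\phi,\Gamma$ refer to the true system $(P_0,0)$, whose rule has level $S^*$ and prices $\boldsymbol p^*$. The letter $C$ denotes a positive constant that may change between occurrences. It may depend on the instance, but not on $T$, $n$, or $\epsilon$.

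Let $\Gamma_t=\Gamma(x_t,y_t,p_t)$, and let $\Gamma^{(j)}$ be the sum of $\Gamma_t$ over $2^j<t\le2^{j+1}$. Write $\mathbb E_t$ for expectation given the history and the decision of period $t$. By (3) and (4),
$$\Gamma_t=g-r_t+\phi(x_t)-\mathbb E_t\phi(x_{t+1}). \tag{7}$$
Summing (7) and using Lemma 2(i)–(ii) shows that $g=g^*$ and that every policy satisfies
$$\Big|\mathrm{Reg}_T-\mathbb E\sum_{t\le T}\Gamma_t\Big|\le k. \tag{8}$$

Under Algorithm 1, Lemma 2(i) and induction give $y_t\in\mathcal X$. Hence $x_t\in[\underline x-\bar d,\bar x]$ and $\Gamma_t\le C$. The inventory can exceed the current rule's order-up-to level only in the first $N$ periods of an epoch.

### 4.1. Estimation Errors and a First Regret Bound

**Lemma 3.** *Let $Z_n=\sum_{t\le n}\beta_t\eta_t$. Then*
$$\|\hat\theta_n-\theta_0\|_{\Lambda_n}\le\operatorname{diam}\Theta+2\underline\upsilon^{-1}\|Z_n\|_{\Lambda_n^{-1}}. \tag{9}$$
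*Moreover, the event $\mathcal E_n=\{\mathcal W_1(\hat P_{n,p},P_{0,p})\le w_n(p)\text{ for all }p\}$ has probability at least $1-2n^{-4}$.*

**Lemma 4.** *Algorithm 1 satisfies $\mathbb E\sum_{t\le T}\Gamma_t\le C\gamma_T\sqrt{\mathfrak dT\ell_T}$, with $C$ depending only on $k,c,h,\underline d,\bar d$. For an instance-dependent $C$ and every $n=2^j$, it also satisfies $\Pr(\Gamma^{(j)}>Cn^{3/4})\le Cn^{-3}$.*

### 4.2. Second-Order Stability Through the Recursion

Assume B1–B3 for the rest of Section 4. When convenient, we index prices by their mean demand $q=D_0(p)$. Then
$$Q(y,q)=R(q)+W(y-q),\qquad W(z)=\mathbb E(\phi-h)(z-\beta)-g^*.$$
It follows that $z^*=S^*-q^\circ$ is the largest maximizer of $W$, that $\boldsymbol p^*(S^*)=p^\circ$, and that $R(q^\circ)+W(z^*)=k$. In particular,
$$k-Q(y,q)\ge R(q^\circ)-R(q). \tag{10}$$

Let $\zeta(y)=y-D_0(\boldsymbol p^*(y))$ be the optimal expected leftover stock. A function is *semiconvex* if adding some multiple of $x^2$ makes it convex. At kinks, $\phi'$ and $h'$ denote right derivatives.

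**Lemma 5.** *(i) There are $s^*<S^*<\bar y$ such that, for all $x\le\bar y$, $U(x)$ has the sign of $x-s^*$ and $|U(x)|\ge|x-s^*|/C$.*

*(ii) Suppose that $\hat q$ maximizes the sum of $Q(y,\cdot)$ and an $l$-Lipschitz function on $J$. Then, for every $\rho>l/\kappa$,*
$$\zeta(y-\rho)\le y-\hat q\le\zeta(y+\rho).$$
*In particular, $\zeta$ is nondecreasing, and $Q(y,\cdot)$ has a unique maximizer for all but countably many $y$.*

*(iii) The function $\phi$ is semiconvex, $\phi'$ has bounded variation, and $W'$ is Lipschitz. Wherever $U$ is differentiable, $U'(y)=W'(\zeta(y))$.*

Part (i) controls the decision to order, and part (ii) controls the price. The next lemma controls the order-up-to level.

**Lemma 6.** *At a regular pair, for all $y\in\mathcal X$ and $q\in J$,*
$$k-Q(y,q)\ge\big(|y-S^*|^2+|q-q^\circ|^2\big)/C.$$

Consider $\hat\theta\in\Theta$ and a finitely supported law $\hat\mu$. Call them *$\epsilon$-accurate* if $\|\hat\theta-\theta_0\|\le\epsilon$, the distribution function of $\hat\mu$ is uniformly within $\epsilon$ of $F$, and every atom of $\hat\mu$ is within $\epsilon$ of $\operatorname{supp}\mu_0$.

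**Lemma 7.** *At a regular pair, there are $\epsilon_0>0$ and $C$ with the following property. Let $(\hat\theta,\hat\mu)$ be $\epsilon$-accurate with $0<\epsilon\le\epsilon_0$, and form $\hat P$ as in Section 3.1. Let the rule of $(\hat P,0)$ have order-up-to level $\hat S$ and decision $(\hat y(x),\hat p(x))$ in state $x$. Then*
$$\int_{\underline x-\bar d}^{\hat S}\Gamma(x,\hat y(x),\hat p(x))\,dx\le C\epsilon^2 .$$

An integrated bound suffices because the inventory level has a bounded density. The last lemma shows that the algorithm inherits the price variation of the optimal policy.

**Lemma 8.** *At a regular pair with $\Sigma^*\succ0$, there is $\sigma>0$ such that Algorithm 1 satisfies $\Pr(\Lambda_{2n}\succeq\sigma nI)\ge1-Cn^{-3}$ for every $n=2^j$.*

### 4.3. Proof of Theorem 1

Part (a) follows from (8) and Lemma 4. For part (b), there are $O(\log T)$ stages and $0\le\Gamma_t\le C$. So it suffices to show that $\mathbb E\Gamma^{(j)}\le C$ for all large $j$.

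Let $n=2^j$ and $\mathcal A=\{\Lambda_n\succeq\frac{\sigma n}2I\}$. By Lemma 8, $\Pr(\mathcal A^c)\le Cn^{-3}$. For large $j$, stage $j$ is greedy on $\mathcal A$.

Let $F_n$ be the empirical distribution function of the true noises $\beta_1,\dots,\beta_n$. Each residual differs from the corresponding $\beta_t$ by at most $\bar\upsilon L\|\hat\theta_n-\theta_0\|$. Because $F$ is $A$-Lipschitz, $(\hat\theta_n,\hat\mu_n)$ is $\epsilon_n$-accurate for
$$\epsilon_n=C\big(\|\hat\theta_n-\theta_0\|+\|F_n-F\|_\infty\big)>0.$$
On $\mathcal A$, (9) gives $\|\hat\theta_n-\theta_0\|\le C(n^{-1/2}+\|Z_n\|/n)$. The increments of $Z_n$ are bounded martingale differences, so $\mathbb E\|Z_n\|^2\le Cn$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that
$$\Pr(\|F_n-F\|_\infty>u)\le2e^{-2nu^2}, \tag{11}$$
so $\mathbb E\|F_n-F\|_\infty^2\le1/n$. Therefore $\mathbb E[\epsilon_n^2\mathbf 1_{\mathcal A}]\le C/n$.

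Condition on a history of the first $n$ periods that lies in $\mathcal A$. For $n+N<t\le2n$, the state $x_t$ lies in $[\underline x-\bar d,\hat S]$. Its conditional density is at most $A$, because $x_t=y_{t-1}-D_0(p_{t-1})-\beta_{t-1}$. If $\epsilon_n\le\epsilon_0$, Lemma 7 bounds the conditional mean of $\Gamma_t$ by $C\epsilon_n^2$. If $\epsilon_n>\epsilon_0$, the same bound holds with a larger constant, since $\Gamma_t\le C$. Hence
$$\mathbb E\Gamma^{(j)}\le CN+Cn\,\mathbb E[\epsilon_n^2\mathbf 1_{\mathcal A}]+Cn\Pr(\mathcal A^c)\le C.\qquad\square$$

## 5. Lower Bounds

Theorem 1(b) concerns a fixed instance, so we prove lower bounds that also hold at almost every fixed instance. Assume B2 and B3, and suppose that the noise density $f$ satisfies
$$1-\int\sqrt{f(x)f(x-u)}\,dx\le A'u^2\quad\text{for all }u. \tag{12}$$
This holds when $\sqrt f$ is absolutely continuous on $\mathbb R$ with a square-integrable derivative. An example is $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$.

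**Theorem 2.** *Let the first two coordinates of $\eta(p)$ be $1$ and $p$. Let $\mathcal N\subseteq\Theta$ be an open subset of $\mathbb R^{\mathfrak d}$ on which A1 and B1 hold. Every policy, even one that knows $\mu_0$ and $T$, satisfies the following.*

*(a) For almost every $\theta\in\mathcal N$, $\limsup_T\mathrm{Reg}_T(\theta)/\log T>0$.*

*(b) For almost every $\theta\in\mathcal N$ with $k<k_c(\theta)$, $\limsup_T\mathrm{Reg}_T(\theta)/\sqrt T>0$.*

**Proof.** Suppose that one of the claims fails. Since $\mathrm{Reg}_T\ge-k$, the corresponding ratio tends to zero on a set of positive measure. By Egorov's theorem, it does so uniformly on a compact set $\mathcal K$ of positive measure inside a closed ball in $\mathcal N$. In case (b), we may also assume that $k_c>k'$ on $\mathcal K$ for some $k'>k$. All constants below are uniform on the ball.

*A perturbation.* By the implicit function theorem, $p^\circ(\theta)$ is $C^1$. For small $\delta>0$, put
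$$\theta'=\Phi_\delta(\theta)=\theta+\delta(-p^\circ(\theta),1,0,\dots,0).$$
At $\delta=0$ and $p=p^\circ$, the mixed derivative of $(p-c)D_{\theta'}(p)$ in $\delta$ and $p$ equals $(p^\circ-c)\upsilon'$. It is positive, because the first-order condition gives $p^\circ>c$. Hence there is $\alpha>0$ such that, for small $\delta$,
$$|p^\circ(\theta')-p^\circ(\theta)|\ge2\alpha\delta,\qquad|D_{\theta'}(p)-D_\theta(p)|\le\bar\upsilon\delta|p-p^\circ(\theta)|. \tag{13}$$
For small $\delta$, the map $\Phi_\delta$ is injective on the ball, and its Jacobian tends to one uniformly. Both $\mathcal K$ and $\Phi_\delta(\mathcal K)$ lie in the $2\delta$-neighborhood of $\mathcal K$, whose measure tends to $|\mathcal K|$. So $\mathcal K_\delta=\mathcal K\cap\Phi_\delta^{-1}(\mathcal K)$ has measure at least $|\mathcal K|/2$ for small $\delta$.

*A testing inequality.* Let $\mathcal I_m=\sum_{t\le m}(D_{\theta'}(p_t)-D_\theta(p_t))^2$ and $\iota_0=1/(32A')$. We claim that every statistic $\bar p$ of the first $m$ periods satisfies
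$$\Pr\nolimits_\theta(\mathcal I_m>\iota_0)+\Pr\nolimits_\theta(|\bar p-p^\circ(\theta)|\ge\alpha\delta)+\Pr\nolimits_{\theta'}(|\bar p-p^\circ(\theta')|\ge\alpha\delta)\ge\tfrac34. \tag{14}$$
Stop the experiment just before observing the demand of the first period with $\mathcal I_t>\iota_0$. When a budget $\iota$ remains, the two laws of the remaining history have Hellinger affinity at least $1-A'\iota$. This follows by backward induction from (12) and
$$(1-A'u^2)(1-A'(\iota-u^2))\ge1-A'\iota .$$
The laws of the stopped history are therefore within total variation $\sqrt{1-(31/32)^2}<1/4$. That history determines the event $\{\mathcal I_m\le\iota_0,\ |\bar p-p^\circ(\theta)|<\alpha\delta\}$. Comparing its two probabilities and using (13) gives (14).

*Part (a).* Mark period $t$ if an order is placed or $x_t\notin\mathcal X$. Any $N$ consecutive periods include a marked one. In a marked period, (10) and Lemma 2(i) give $\Gamma_t\ge(p_t-p^\circ(\theta))^2/C$.

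For large $n=2^j$, let $\bar p$ be the average price over the marked periods in $(n,2n]$. By convexity, $\Gamma^{(j)}\ge n(\bar p-p^\circ(\theta))^2/C$. Take $\delta^2=\iota_0/(2n\bar\upsilon^2)$, so that $\mathcal I_{2n}\le\iota_0$ surely. Then (14) gives
$$\mathbb E_\theta\Gamma^{(j)}+\mathbb E_{\theta'}\Gamma^{(j)}\ge1/C,$$
where each gap is that of the corresponding instance. Integrating over $\mathcal K_\delta$ yields $\int_{\mathcal K}\mathbb E_\theta\Gamma^{(j)}d\theta\ge|\mathcal K|/C$. Summing over $j$ and using (8) gives $\int_{\mathcal K}\mathrm{Reg}_T\,d\theta\ge|\mathcal K|\log T/C$ for large $T$, a contradiction.

*Part (b).* For $\theta\in\mathcal K$, let $Y=\mathbb E\sum_{t\le T}(\bar H-H_0(y_t,p_t))$, and let $n_0$ be the expected number of periods without an order. Since $k<k_c$, we have $\mathrm{Reg}_T=Y-kn_0$. Evaluating the same decisions at the fixed cost $k'<k_c$ gives $Y-k'n_0\ge-k'$, by (8). Consequently,
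$$\mathrm{Reg}_T+k\ge(1-k/k')Y\ge\frac1C\,\mathbb E\sum_{t\le T}(p_t-p^\circ(\theta))^2.$$
The last expectation is thus $o(\sqrt T)$ uniformly on $\mathcal K$. Take $m=T$, $\delta=T^{-1/4}$, $\theta\in\mathcal K_\delta$, and $\bar p=T^{-1}\sum_tp_t$. By (13) and Markov's inequality, all three terms of (14) tend to zero, a contradiction. $\square$

## 6. Conclusion and Future Research

A fixed ordering cost makes planning harder but can make learning much easier. With two-parameter demand and almost any costs, the regret drops from $\sqrt T$ to $\log T$ at the point where batching becomes optimal, and one algorithm adapts to both regimes.

Two questions remain. At irregular cost pairs we prove only the square-root bound. Also, our proof allows $C_1$ to grow exponentially in $N$ and to diverge near irregular pairs or near $k_c$. Its true dependence on these quantities is open.

## Appendix. Proofs

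### A.1. Proof of Lemma 1

A policy that repeats a fixed replenishment cycle has an average profit that is affine in $(k,\lambda)$. By Lemma 2 and (8), $g^*$ is the maximum of these functions, so it is convex. Alexandrov's theorem states that a finite convex function has a second-order Taylor expansion almost everywhere (Evans and Gariepy 1992, §6.4). This gives (1) almost everywhere.

Next, $G'(z)=\mathbb Eh_0'(z-\beta)+\lambda F(z)$. If $F(z)=0$, then $z-\beta<0$ almost surely and $G'(z)<0$. Thus
$$G'(z)\ge0\ \Longrightarrow\ F(z)>0. \tag{15}$$
A given $z$ therefore minimizes $G$ for at most one $\lambda$. The intervals of minimizers for different $\lambda$ are disjoint, so only countably many have positive length. $\square$

### A.2. Proof of Lemma 2

*Existence.* Fix $g$. By A2, $\max_pH(y,p)<g$ for large $|y|$. Set $\phi_g=0$ on a left half-line where this holds. The first three equations of (3) extend $\phi_g$ continuously to $\mathbb R$ in steps of length $\underline d/2$.

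By backward induction, $U_g(y)$ is the largest expected sum of $H-g$ over runs that start at $y$, never order, and stop at will after at least one period. A run spends boundedly many periods in the compact set where $\max_pH\ge g$. Hence $\phi_g$ is bounded, $U_g(y)\to-\infty$ as $|y|\to\infty$, and $\max U_g$ is attained. As a function of $g$, this maximum is a finite-valued supremum of affine functions with slopes at most $-1$. It therefore equals $k$ at exactly one $g$.

*(i)* Clearly $0\le\phi\le k$. Since $k\ge U(0)\ge H(0,p)-g$,
$$Q(y,p)\le H(y,p)-H(0,p)+2k\le h(0)-h(y)+4L'\bar d+2k.$$
So $U\le-1$ and $\phi=0$ outside $\mathcal X$. If $\phi$ is $iL'$-Lipschitz on $(-\infty,\underline x+i\underline d/2]$, then (3) makes it $(i+1)L'$-Lipschitz on the next such half-line. After $N$ steps, the half-line contains $\mathcal X$.

*(ii)* Inequality (4) follows from $Q(x,p)\le\phi(x)$ and $Q\le k$. The equality follows from the definition of the rule. After finitely many periods the rule keeps $x\le S$, and telescoping the equality gives the average $g$.

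*(iii)* The map $\xi\mapsto(p-c)\xi-h(y-\xi)+\hat\phi(y-\xi)$ is $K$-Lipschitz, which gives (5). Combining (5) with (4) for the second system yields
$$H(y,p)-k\mathbf 1\{y>x\}+\mathbb E_{P_p}\hat\phi(y-\xi)-\hat\phi(x)\le\hat g+K\mathcal W_1(P_p,\hat P_p)+B(p)-\hat B(p).$$
Averaging along the rule of $(P,B)$ gives (6). $\square$

### A.3. Proof of Lemma 3

Let $u=\hat\theta_n-\theta_0$ and $V=\sum_{t\le n}(D_{\hat\theta_n}(p_t)-D_0(p_t))\eta_t$. Optimality of $\hat\theta_n$ gives $\|V\|_{\Lambda_n^{-1}}\le2\|Z_n\|_{\Lambda_n^{-1}}$. Therefore
$$\underline\upsilon(\|u\|_{\Lambda_n}^2-\|u\|^2)\le u^\top V\le2\|u\|_{\Lambda_n}\|Z_n\|_{\Lambda_n^{-1}}.$$
Since $\|u\|^2\le\operatorname{diam}\Theta\cdot\|u\|_{\Lambda_n}$, (9) follows.

The noise is $(\bar d/2)$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) then states that, with probability at least $1-\delta$,
$$\|Z_n\|_{\Lambda_n^{-1}}^2\le\tfrac12\bar d^{\,2}\log\big(\sqrt{\det\Lambda_n}/\delta\big).$$
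Take $\delta=n^{-4}$ and use $\log\det\Lambda_n\le\mathfrak d\ell_n$. By (9), $|D_{\hat\theta_n}(p)-D_0(p)|\le\gamma_n\|\eta(p)\|_{\Lambda_n^{-1}}$ for all $p$.

Because $\sum_{t\le n}\|\eta_t\|_{\Lambda_n^{-1}}^2\le\mathfrak d$, the residuals then differ from the true noises by at most $\gamma_n\sqrt{\mathfrak d/n}$ on average. By (11), with probability at least $1-n^{-4}$, the empirical law of the true noises is within $\bar d\sqrt{2\ell_n/n}$ of $\mu_0$ in $\mathcal W_1$. Clipping is a contraction that fixes $P_{0,p}$, and the clipped laws are within $2\bar d$ of each other. The triangle inequality now gives $\mathcal E_n$. $\square$

### A.4. Proof of Lemma 4

Until the last paragraph, constants depend only on $k,c,h,\underline d,\bar d$. Consider a period $t\le T$ in an epoch that began after period $m$, and let hats refer to that epoch's system. Put $\bar w_t=w_m(p_t)$ in an optimistic stage and $\bar w_t=\max_pw_m(p)$ in a greedy stage.

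On $\mathcal E_m$, (6) gives $g^*\le\hat g$ in the first case and $g^*\le\hat g+K\bar w_t$ in the second. If also $x_t\le\hat S$, then (5) and the equality in (4) give
$$\hat g-r_t\le\hat B(p_t)+Kw_m(p_t)+\mathbb E_t\hat\phi(x_{t+1})-\hat\phi(x_t).$$
Write $\psi_t=\hat\phi-\phi$. By (7), in all cases
$$\Gamma_t\le2K\bar w_t+\mathbb E_t\psi_t(x_{t+1})-\psi_t(x_t)+C\mathbf 1\{x_t>\hat S\}+C\mathbf 1_{\mathcal E_m^c}. \tag{16}$$

We first bound the widths, noting that $m\ge t/2$. In a greedy stage, the eigenvalue test gives $\bar w_t\le C\gamma_T\sqrt{\mathfrak d\ell_T/t}$. In an optimistic stage, $\Lambda_{t-1}\succeq\Lambda_m$ and $\det\Lambda_{t-1}\le2\det\Lambda_m$, so $\Lambda_{t-1}\preceq2\Lambda_m$. In both cases, (2) gives
$$\bar w_t\le C\gamma_T\Big(\min\{1,\|\eta_t\|_{\Lambda_{t-1}^{-1}}\}+\sqrt{\mathfrak d\ell_T/t}\Big).$$
Since $\det\Lambda_t=(1+\|\eta_t\|^2_{\Lambda_{t-1}^{-1}})\det\Lambda_{t-1}$, the squares of the minima sum to at most $2\log\det\Lambda_T\le2\mathfrak d\ell_T$. By Cauchy–Schwarz, $\sum_{t\le T}\bar w_t\le C\gamma_T\sqrt{\mathfrak dT\ell_T}$.

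Every completed epoch ends a stage or doubles the determinant. So there are at most $\min\{T,C\mathfrak d\ell_T\}\le C\sqrt{\mathfrak dT\ell_T}$ epochs. The $\psi_t$ terms in (16) telescope to at most $2k$ per epoch, plus a sum of martingale differences bounded by $2k$. The first indicator contributes at most $CN$ per epoch. In the stage $(n,2n]$, the second indicator is identically zero with probability at least $1-2n^{-3}$. Taking expectations proves the first claim.

For the second claim, sum (16) over stage $j$ with $T=2n$. By Azuma's inequality, the martingale term exceeds $n^{3/4}$ with probability at most $Cn^{-3}$. $\square$

### A.5. Proof of Lemma 5

*(i)* The function $H^*(y)=\max_{q\in J}\{R(q)-G(y-q)\}$ is concave and tends to $-\infty$ at both ends. Its maximum exceeds $g^*$, since otherwise the recursion would give $\phi\equiv0$. Write $\{H^*\ge g^*\}=[s^*,s']$.

The recursion gives $U=H^*-g^*$ on $(-\infty,s^*]$. Everywhere,
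$$H^*-g^*\le U\le H^*-g^*+k.$$
Since $U(S^*)=k$, it follows that $S^*\in(s^*,s']$. Thus $U>0$ on $(s^*,S^*]$ and, by continuity, on $(s^*,\bar y]$ for some $\bar y>S^*$. By concavity, the slope of $H^*$ is bounded below by a positive number on a left half-line that extends past $s^*$. This gives the linear bound on that half-line, and compactness gives it on the rest.

*(ii)* Let $\hat z=y-\hat q$ and $z'=\zeta(y+\rho)$, and suppose that $z'<\hat z$. Then both values are feasible expected leftover stocks at both $y$ and $y+\rho$. The two optimality conditions give
$$R(y-\hat z)+W(\hat z)+l(\hat z-z')\ge R(y-z')+W(z'),$$
$$R(y+\rho-z')+W(z')\ge R(y+\rho-\hat z)+W(\hat z).$$
Adding them yields
$$l(\hat z-z')\ge\int_{y-\hat z}^{y-z'}\big(R'(u)-R'(u+\rho)\big)du\ge\kappa\rho(\hat z-z'),$$
a contradiction. The other inequality is symmetric. Taking $l=0$ shows that $\zeta$ is nondecreasing and that the maximizer is unique wherever $\zeta$ is continuous.

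*(iii)* Suppose that $\phi$ is semiconvex on $(-\infty,u]$, which is true for $u=\underline x$. Because $\phi$ is Lipschitz and vanishes on a left half-line, $\phi'$ has bounded variation on $(-\infty,u)$. So does $h'$.

The convolution of a function of total variation $v$ with a density bounded by $A$ is $Av$-Lipschitz. Hence $W'(z)=\mathbb E(\phi'-h')(z-\beta)$ is Lipschitz on the half-line where $z-\beta\le u$ almost surely. This half-line contains $y-q$ for all $y\le u+\underline d$ and $q\in J$. A maximum of uniformly semiconvex functions is semiconvex, so $U$ and $\phi$ are semiconvex on $(-\infty,u+\underline d]$.

Finitely many steps pass $\bar x$, beyond which $\phi=0$. So the three regularity properties hold on all of $\mathbb R$. Finally, if $q$ is optimal at $y$, then $Q(\cdot,q)$ touches $U$ from below at $y$. This gives the formula for $U'$. $\square$

### A.6. Proof of Lemma 6

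For $z\le\bar y-q^\circ$, define the *$z$-cycle* as follows. It starts at $y_1=z+q^\circ$ with price $p^\circ$, and we put $z_1=z$. Given $z_t$, let $y_{t+1}=z_t-\beta_t$. If $y_{t+1}\le s^*$, the cycle ends with length $\tau=t$. Otherwise it charges $\boldsymbol p^*(y_{t+1})$, and $z_{t+1}=\zeta(y_{t+1})\le z_t-\underline d$. The $z^*$-cycle is the optimal one.

By (3) and Lemma 5(i), the expected sum of $H_0-g^*$ over the cycle is $R(q^\circ)+W(z)$. By Lemma 5(iii) and B2,
$$W'(z)=-G'(z)+\mathbb E[W'(z_2)\mathbf 1\{\tau\ge2\}]=-\mathbb E\sum_{t\le\tau}G'(z_t). \tag{17}$$

Restrict $z$ to a bounded set containing $z^*$, and put
$$\Delta(z)=W(z^*)-W(z),\qquad M(z)=\mathbb E\tau,\qquad V(z)=\mathbb E\sum_{t\le\tau}y_{t+1}^+.$$
Both $M\ge1$ and $V$ are bounded. We bound $|V(z)-V(z^*)|$ from above and from below.

*Upper bound.* At the costs $(k,\lambda)+u$, repeating the $z$-cycle earns the average profit
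$$g^*(k,\lambda)-\frac{\Delta(z)+u_1+u_2V(z)}{M(z)}.$$
This is at most $g^*((k,\lambda)+u)$. Let $a(z)=-\nu-(1,V(z))/M(z)$. By (1),
$$a(z)^\top u\le\Delta(z)+C\|u\|^2\quad\text{for all small }u.$$
Taking $u$ to be a small fixed multiple of $a(z)$ gives $\|a(z)\|^2\le C\Delta(z)$. In particular, $a(z^*)=0$, and so
$$|V(z)-V(z^*)|\le C\sqrt{\Delta(z)}.$$

*Lower bound.* Run two cycles with the same noises. Since $\zeta$ is nondecreasing, the one that starts higher stays at least as high and lasts at least as long. Hence $V(z)-\mathbb E(z-\beta)^+$ is nondecreasing, and
$$|V(z)-V(z^*)|\ge\Big|\int_{z^*}^zF(u)\,du\Big|.$$
By (17) and convexity of $G$, $0=W'(z^*)\ge-M(z^*)G'(z^*)$. Thus $F(z^*)>0$ by (15). Since $F$ is continuous, the last display is at least $|z-z^*|/C$ on the bounded set.

Together, the two bounds give $\Delta(z)\ge(z-z^*)^2/C$ on bounded subsets of $(-\infty,\bar y-q^\circ]$. For $z\ge\bar y-q^\circ$ we have $\Delta(z)>0$, because $z^*$ is the largest maximizer of $W$. By compactness, the bound extends to every bounded set. The lemma follows from
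$$k-Q(y,q)=R(q^\circ)-R(q)+\Delta(y-q)$$
and strong concavity of $R$. $\square$

### A.7. Proof of Lemma 7

For $0<\rho\le1$, put
$$\omega_\rho(x)=\zeta(x+\rho)-\zeta(x-\rho)+\mathbf 1\{|x-s^*|\le\rho\}.$$
Consider the Stieltjes measure of $\zeta$ plus a unit atom at $s^*$. Its mass on $[x-\rho,x+\rho]$ is at least $\omega_\rho(x)$. Since $0\le y-\zeta(y)\le\bar d$, its mass on any interval of length $l$ is at most $l+\bar d+1$. Fubini's theorem therefore gives
$$\int\omega_\rho\,d\pi\le C\rho \tag{18}$$
for every measure $\pi$ that is carried by an interval of length $O(1)$ and gives mass $O(\rho)$ to each closed interval of length $2\rho$.

*Step 1: Values.* For small $\epsilon$, clipping is inactive and $\max_p\mathcal W_1(\hat P_p,P_{0,p})\le C\epsilon$. Applying (6) in both directions gives $|\hat g-g^*|\le C\epsilon$. Let $\chi=\hat Q-Q$. By (5),
$$|\chi(y,q)|\le C\epsilon+\sup_{x\le y-\underline d}|\hat\phi(x)-\phi(x)|.$$
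Both $\phi$ and $\hat\phi$ vanish outside $\mathcal X$, so induction over at most $N$ steps gives $\|\chi\|_\infty\le C\epsilon$.

By Lemma 5(i), $\hat U$ and $U$ then have the same strict sign at every $x\le\bar y$ with $|x-s^*|>C\epsilon$. By Lemma 6, $|\hat S-S^*|\le C\sqrt\epsilon$, so $\hat S\le\bar y$ for small $\epsilon$.

*Step 2: Slopes.* We show that $\chi$ is $C\epsilon$-Lipschitz on $(-\infty,\bar y]\times J$. Write
$$\hat Q(y,q)=\hat R(q)+\hat W(y-q-e(q)),$$
where
$$e(q)=D_{\hat\theta}(D_0^{-1}(q))-q,\qquad\hat R(q)=(D_0^{-1}(q)-c)(q+e(q)+\mathbb E_{\hat\mu}\beta),$$
and $\hat W(z)=\mathbb E_{\hat\mu}(\hat\phi-h)(z-\beta)-\hat g$. By B1 and accuracy, $|e|$, $|e'|$, and $|\hat R'-R'|$ are at most $C\epsilon$.

Let $u_i=\min\{\underline x+i\underline d/2,\bar y\}$. We prove by induction that there are constants $C_i\ge1$ with
$$|\hat\phi'(x)-\phi'(x)|\le C_i\big(\epsilon+\omega_{C_i\epsilon}(x)\big)\quad\text{for almost every }x\le u_i. \tag{19}$$
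Only finitely many $i$ are needed, and we choose $\epsilon_0$ so that every $C_i\epsilon\le1$. For $i=0$, both functions vanish.

Assume (19) for $i$. For almost every $z$ with $z-\min\operatorname{supp}\hat\mu\le u_i$,
$$\hat W'(z)-W'(z)=\int(\hat\phi'-\phi')(z-\beta)\,d\hat\mu(\beta)+\int(\phi'-h')(z-\beta)\,d(\hat\mu-\mu_0)(\beta).$$
The law $\hat\mu$ gives mass at most $2A\rho+2\epsilon$ to an interval of length $2\rho$. So the first integral is $O(\epsilon)$ by (18) and (19). The second is at most $\epsilon$ times the total variation of $\phi'-h'$ in absolute value, by integration by parts.

Thus $\hat W-W$ is $C\epsilon$-Lipschitz on this half-line of $z$. Estimated demand is at least $\underline d/2$, so the half-line contains $y-q-e(q)$ for all $y\le u_{i+1}$ and $q\in J$. Now decompose
$$\chi(y,q)=(\hat R-R)(q)+(\hat W-W)(y-q-e(q))+\big[W(y-q-e(q))-W(y-q)\big].$$
The bracket has gradient $O(\epsilon)$, because $W'$ is bounded and Lipschitz. Hence $\chi$ is $C\epsilon$-Lipschitz on $(-\infty,u_{i+1}]\times J$.

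Let $y\le u_{i+1}$, and let $\hat q$ maximize $\hat Q(y,\cdot)$. Lemma 5(ii) gives
$$|y-\hat q-\zeta(y)|\le\omega_{C\epsilon}(y). \tag{20}$$
For $y'\le u_{i+1}$, using $\hat q$ at $y'$ shows that
$$\hat U(y')-\hat U(y)\ge W(y'-\hat q)-W(y-\hat q)-C\epsilon|y'-y|.$$
Letting $y'\to y$ from both sides gives $|\hat U'(y)-W'(y-\hat q)|\le C\epsilon$ for almost every $y<u_{i+1}$. By (20) and Lemma 5(iii),
$$|\hat U'(y)-U'(y)|\le C\big(\epsilon+\omega_{C\epsilon}(y)\big).$$
Where $|y-s^*|>C\epsilon$, the signs of $\hat U$ and $U$ agree, so the same bound holds for $|\hat\phi'-\phi'|$. Elsewhere, $|\hat\phi'-\phi'|\le2NL'$, which the indicator in $\omega$ covers. This proves (19) for $i+1$. Once $u_{i+1}=\bar y$, the Lipschitz bound on $\chi$ is the one claimed.

*Step 3: The loss.* Fix $x\le\hat S$, and let $\hat q$ be the true mean demand at the price that the rule charges.

If the rule does not order, then $\hat U(x)>0$ and
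$$\Gamma=U(x)^-+[U(x)-Q(x,\hat q)].$$
By Step 1, the first term is at most $C\epsilon\mathbf 1\{|x-s^*|\le C\epsilon\}$. By optimality of $\hat q$ for $\hat Q$, the bracket is at most $\chi(x,\hat q)-\chi(x,x-\zeta(x))$. By Step 2 and (20), this is at most $C\epsilon\,\omega_{C\epsilon}(x)$.

If the rule orders, then $\hat U(x)\le0$ and
$$\Gamma=U(x)^++[k-Q(\hat S,\hat q)].$$
The first term has the same bound as before. Let $r$ be the distance from $(\hat S,\hat q)$ to $(S^*,q^\circ)$. Since $(\hat S,\hat q)$ maximizes $\hat Q$, Lemma 6 and Step 2 give
$$r^2/C\le k-Q(\hat S,\hat q)\le\chi(\hat S,\hat q)-\chi(S^*,q^\circ)\le C\epsilon r.$$
So $r\le C\epsilon$, and the bracket is at most $C\epsilon^2$.

In both cases, $\Gamma\le C\epsilon^2+C\epsilon\,\omega_{C\epsilon}(x)$. Integrating over $[\underline x-\bar d,\hat S]$ and applying (18) completes the proof. $\square$

### A.8. Proof of Lemma 8

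For a unit vector $a$, consider the system with the true demand laws and the bonus $-(a^\top\eta(p))^2$. Let $g_a$ and $\phi_a$ be its solution. We first show that $g_a<g^*$.

After its first order, the rule of this system repeats i.i.d. cycles of length at most $N$. Index one such cycle by $t=1,\dots,\tau$, and let $y_{\tau+1}$ be its ending inventory. By (7) and the renewal-reward theorem,
$$(g^*-g_a)\mathbb E\tau=\mathbb E\Big[k-Q(y_1,p_1)+\sum_{t=2}^\tau\big(\phi(y_t)-Q(y_t,p_t)\big)+\phi(y_{\tau+1})+\sum_{t=1}^\tau(a^\top\eta_t)^2\Big].$$
The difference $k-Q(y_1,p_1)$ and all the remaining terms are nonnegative. If $g_a\ge g^*$, they all vanish almost surely.

In that case, Lemma 6 shows that the cycle starts at $(S^*,p^\circ)$. By Lemma 5(i), it continues only at levels $y\ge s^*$ and stops only at levels $y\le s^*$. Its prices maximize $Q(y_t,\cdot)$. The levels $y_t$ with $t\ge2$ have no atoms, so by Lemma 5(ii) the cycle is almost surely the optimal one. This gives $a^\top\Sigma^*a=0$, a contradiction.

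By (6), $g_a$ is continuous in $a$. Hence there is $\sigma>0$ with $g_a\le g^*-4\sigma$ for all unit vectors $a$. Combining (4) for this system with (7) shows that, under any policy,
$$(a^\top\eta_t)^2\ge4\sigma-\Gamma_t+(\phi-\phi_a)(x_t)-\mathbb E_t(\phi-\phi_a)(x_{t+1}).$$
Sum over the stage $(n,2n]$. By Lemma 4 and Azuma's inequality, $a^\top(\Lambda_{2n}-\Lambda_n)a\ge2\sigma n$ with probability at least $1-Cn^{-3}$, where small $n$ are absorbed into $C$. This quadratic form is $2L^2n$-Lipschitz on the unit sphere. A union bound over a fixed net of mesh $\sigma/(2L^2)$ proves the lemma. $\square$

### A.9. Proof of Proposition 1

We use the optimal cycle and the notation of Section A.6.

*(a)* If $\Sigma^*$ is singular, then almost surely every price in the cycle equals the first price $p^\circ$. Since $q^\circ$ is interior, the first-order condition gives $W'(z_t)=R'(q^\circ)=0$ for $t\le\tau$. The first equality in (17), applied at $z_t$, then gives $G'(z_t)=0$ almost surely for $t\le\tau$. But $G$ has one minimizer and $z_2<z_1$. So $\tau=1$ almost surely, which implies $g^*=\bar H-k$ and contradicts $k>k_c$.

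*(b)* We first show that, for small $\lambda$, almost surely $y_2>0$, the cycle has a second period, and that period's price is interior. In this part of the argument, constants and limits as $\lambda\to0$ are uniform over $k\in[k_1,k_2]$.

Consider the policy with constant price $p^\circ$, reorder point $\bar d$, and order-up-to level $\bar d+\lambda^{-1/2}$. It is never short, and it earns $R(q^\circ)-O(\sqrt\lambda)$. Since $g^*\le R(q^\circ)-k_1/\mathbb E\tau$, we obtain $g^*\to R(q^\circ)$ and $\mathbb E\tau\to\infty$. Also, $\mathcal X\subseteq[-C,C/\lambda]$. Thus $s^*\ge-C$, which forces $S^*\to\infty$. In particular, $y_2\ge S^*-\bar d>0$ for small $\lambda$.

For $z\le z^*$, (17) reads $W'(z)=-\mathbb E\sum_{t\le\tau}h'(y_{t+1})$. At most $C/\lambda$ of these slopes equal $\lambda$, and at most $C$ equal $-b$. So $|W'|\le C$ on $(-\infty,z^*]$. By Lemma 5(iii), the nonnegative function $\beta\mapsto k-\phi(z^*-\beta)$ is then $C$-Lipschitz on the convex hull of $\operatorname{supp}\mu_0$. By (3), its mean is
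$$H_0(S^*,p^\circ)-g^*\le R(q^\circ)-g^*\to0.$$
Balls of a fixed radius centered in the compact set $\operatorname{supp}\mu_0$ have mass bounded away from zero. Hence $k-\phi(y_2)\to0$ uniformly on the support, and $\tau\ge2$ for small $\lambda$. By (10), the second period's mean demand $q_2$ satisfies $R(q^\circ)-R(q_2)\le k-\phi(y_2)$. So $q_2$ is almost surely interior for small $\lambda$.

Fix a regular pair with $\lambda$ this small. The first-order condition gives $\phi'(y_2)=R'(q_2)$ almost surely. Suppose that $\Sigma^*$ is singular. Then the second price is almost surely a root of a fixed nonzero polynomial, so $\phi'(y_2)$ takes finitely many values.

A function of bounded variation has derivative zero at almost every point of each level set. By B2, it follows that $\phi''(y_2)=0$ almost surely. The difference quotients of $\phi'$ are bounded below by semiconvexity, and $h'$ is constant on $(0,\infty)$. Fatou's lemma therefore gives
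$$\liminf_{u\downarrow0}\frac{W'(z^*+u)-W'(z^*)}u\ge\mathbb E\phi''(y_2)=0.$$
Since $W'(z^*)=0$, we get $W(z^*+u)\ge W(z^*)-o(u^2)$. This contradicts Lemma 6.

*(c)* If $G$ has a unique minimizer, then $H^*$ has a unique maximizer. By Section A.5, $[s^*,S^*]\subseteq\{H^*\ge\bar H-k\}$, and this set is shorter than $\underline d$ for small $k$. The optimal policy then orders in every period, so $k_c>0$.

For the upper bound, let $z^\circ$ minimize $G$. Charge $p^\circ$ and order up to $z^\circ+2q^\circ$ in every second period. The expected inventory costs of the two periods are
$$G(z^\circ+q^\circ)\le G(z^\circ)+\lambda q^\circ,\qquad\mathbb EG(z^\circ-\beta)\le G(z^\circ)+(\lambda+b)\mathbb E\beta^+.$$
The average profit is thus at least $\bar H-\frac12\big(k+\lambda q^\circ+(\lambda+b)\mathbb E\beta^+\big)$. This exceeds $\bar H-k$ whenever $k>\lambda q^\circ+(\lambda+b)\mathbb E\beta^+$. $\square$
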